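# The Least Rate of Switching Preview That Compensates Every Input Delay in Generic Linear Switched Systems under Sampled Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact predictor feedback for an input-delayed switched system uses the future of the switching signal. We determine how much of that future must be communicated to the controller by an encoder that knows the switching schedule but not the state. Let $R_0$ be the worst-case long-run value of $\sum_{k=1}^n(\lambda_1+\dots+\lambda_k)^+$, where $\lambda_1\ge\dots\ge\lambda_n$ are the open-loop finite-time Lyapunov exponents. For single-input systems with controllable modes and a positive minimum dwell time, every information rate above $R_0$ permits uniform exponential stabilization, whatever the delay and however much the modes differ. For the converse, suppose that two modes satisfy an explicit generic condition, the dwell times can vary in an interval, and the input is held with a fixed period. Then, at any rate below $R_0$ and for all sufficiently long delays, no causal controller keeps the solutions uniformly bounded, even with exact knowledge of the state and the past switching. We also find the threshold for each prescribed decay rate. Under arbitrary switching among modes whose convex hull has nonempty interior, the lower bound needs no hold.

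## 1. Introduction

### 1.1 Motivation for Quantifying Preview of the Switching Signal

A predictor compensates an input delay $D$ by computing the state $D$ time units ahead. In a switched plant this computation involves switches that have not yet occurred. Katsanikakis and Bekiaris-Liberis [1] replace the unknown modes by averages. They prove stability when the modes are close and the dwell time is long, with thresholds that depend on $D$. They regard the closeness requirement as unavoidable without knowledge of the future, and propose using more information about the switching signal to relax it.

How much information removes the requirement altogether? The question arises whenever the switching is planned outside the feedback loop, as with a pump timetable. It is not evident that one finite rate can serve all delays. Switching instants are real numbers, and an unstable plant amplifies an error in any of them exponentially over the delay.

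### 1.2 Literature Related to Delay Compensation and Data Rates

The designs in [1]–[3] use no information about the future beyond a dwell time. The design in [4] treats state-dependent switching, for which the future modes can be computed. Exact look-ahead for switched delays is studied in [5].

In the classical data-rate theorem [6], [7], the *state* is communicated, and the least rate is $\max_k(\lambda_1+\dots+\lambda_k)^+$. For switched systems, sufficient rates for communicating the state and the mode are given in [8], [9]. Berger and Jungers [10] use multilinear algebra to express the least rate for state observation as a joint spectral radius. Theirs is the closest formula to ours. The closest question is that of Ranade and Sahai [11], who quantify the value of side information about a random actuation gain. We know of no earlier exact rate for communicating the future dynamics of a multidimensional plant whose state is measured.

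### 1.3 Contributions to Input Delay Compensation for Switched Systems

We show that the threshold is obtained by replacing the maximum over $k$ in the classical formula by a sum.

(i) For controllable modes and any positive dwell time, every rate above $R_0$ suffices at every delay (Theorem 1). The controller is linear and selects its gain from a finite list.

(ii) For generic modes, variable dwell times, and a fixed hold period, no rate below $R_0$ suffices at long delays (Theorem 2). The encoder may know the entire future, and the controller may be nonlinear with unlimited memory.

(iii) Under arbitrary switching among modes whose convex hull has nonempty interior, the lower bound covers unsampled inputs, with an error $O(D^{-1}\ln D)$ (Theorem 3).

The sum appears because one message must serve all initial states. The closed loop has to contract a whole transition matrix, and its $k$-dimensional volumes must be brought back separately for each $k$. If all exponents equal $\lambda>0$, the cost is $n(n+1)\lambda/2$. Describing the state would cost $n\lambda$, and describing the predictor matrix entry by entry would cost $n^2\lambda$.

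### 1.4 Relation to the Designs in [1]–[3]

We keep the plant, the dwell-time class, and the stability notion of [1]. Our design needs controllable rather than stabilizable modes, and it needs an encoder that knows the schedule in advance. In return, it imposes no relation among the mode differences, the dwell time, and the delay. The proofs do not use backstepping.

### 1.5 Organization of the Results

Section 2 gives the problem and the design. Section 3 states and proves the theorems. Section 4 bounds the threshold for the example of [1], and Section 5 concludes.

## 2. Problem Formulation and Control Design

### 2.1 Switched Linear Systems with Input Delay and Preview

Consider
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\tag{1}$$
with $X\in\mathbb R^n$, $U\in\mathbb R$, and initial data $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0]$. The class $\mathcal S$ consists of the right-continuous, piecewise constant signals $\sigma:[0,\infty)\to\{1,\dots,p\}$, $p\ge2$, whose maximal constant-mode intervals have lengths in $[\tau_d,\bar\tau_d]$. Here $0<\tau_d<\bar\tau_d\le\infty$. The open-loop transition matrix is $\Phi_\sigma(t,s)$.

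A *scheme* consists of an encoder and a controller.

- The encoder assigns to each $\sigma$ and $t$ the record $m_t(\sigma)$ of all messages delivered by time $t$. This record lies in a finite set $\mathcal M_t$ and determines the earlier records. It may depend on all of $\sigma$, but not on $(X_0,U_0)$.
- The controller computes $U(t)$ as a Borel function of $t$, $X_0$, $U_0$, the modes and switching times of $\sigma|_{[0,t]}$, and $m_t$. These data determine the past state. The input must be defined and locally square integrable for every signal and every record.

The controller is *$h$-held* if $U$ is constant on each interval $[kh,(k+1)h)$, $k\ge0$. The *rate* of a scheme is $\limsup_{t\to\infty}t^{-1}\ln\#\mathcal M_t$, in nats per unit time. A scheme *attains decay* $\gamma\ge0$ if there is $\rho$ such that
$$|X(t)|+\|U\|_{L^2[t-D,t]}\le\rho e^{-\gamma t}\big(|X_0|+\|U_0\|_{L^2[-D,0]}\big)\tag{2}$$
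for all $t\ge0$, all $\sigma\in\mathcal S$, and all initial data. For $\gamma=0$ this is uniform boundedness.

### 2.2 The Critical Rate

Let $\varphi_k(M)$ be the product of the $k$ largest singular values of $M$, which is the norm of its $k$-th exterior power. Put
$$F_q(M)=\varphi_1(M)\cdots\varphi_q(M),\qquad F_0=1,\qquad \kappa_q=\tfrac12q(q+1).$$
The function $F_q$ is submultiplicative and homogeneous of degree $\kappa_q$. Hence the limit
$$\Gamma_q=\lim_{T\to\infty}\frac1T\ln\sup_{\sigma\in\mathcal S,\,s\ge0}F_q\big(\Phi_\sigma(s+T,s)\big)\tag{3}$$
exists and equals the infimum over $T>0$.

Since $k\mapsto\ln\varphi_k$ is concave and vanishes at $k=0$, we have $\prod_k\max\{1,\varphi_k\}=\max_qF_q$. We can therefore define
$$R_\gamma=\max_{0\le q\le n}(\Gamma_q+\kappa_q\gamma)=\lim_{T\to\infty}\frac1T\sup_{\sigma,s}\sum_{k=1}^n\ln^+\varphi_k\big(e^{\gamma T}\Phi_\sigma(s+T,s)\big).\tag{4}$$
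This number does not involve $D$. For all dwell times it is at most $\kappa_n(\gamma+\max_i|A_i|)$.

### 2.3 Design via a Finite List of Predictor Gains

**Assumption 1.** The hold period satisfies $(n+1)h\le\tau_d$, and all pairs $\big(e^{A_ih},\int_0^he^{A_is}B_i\,ds\big)$ are controllable.

This holds for all small $h$ if the pairs $(A_i,B_i)$ are controllable.

Let $\nu=\lceil2\tau_d/h\rceil$, and take a block length $T\in h\mathbb N$ with $T\ge D+\nu h$. The controller is of act-and-wait type [12]:
$$U(kT+s)=\begin{cases}\big(K_kX(kT)\big)_i,&(i-1)h\le s<ih,\quad i=1,\dots,\nu,\\0,&\nu h\le s<T.\end{cases}\tag{5}$$
Here $K_0=0$, and for $k\ge1$ the gain $K_k$ belongs to a finite list $\mathcal K\subset\mathbb R^{\nu\times n}$.

With $t_k^*=kT+D+\nu h$, set
$$\Pi_k=\Phi_\sigma(t_k^*,kT),\qquad S_k=\Phi_\sigma((k+1)T,t_k^*).$$
Let $H_k\in\mathbb R^{n\times\nu}$ map the $\nu$ input values of block $k$ to their contribution to $X(t_k^*)$. For $k\ge1$,
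$$X((k+1)T)=M_k(K_k)X(kT),\qquad M_k(K)=S_k(\Pi_k+H_kK).\tag{6}$$
An exact deadbeat predictor would solve $\Pi_k+H_kK=0$. Our encoder asks for much less. It keeps an orthogonal matrix $Q_k$, with $Q_1=I$, and chooses $K_k\in\mathcal K$ so that a QR factorization satisfies
$$M_k(K_k)Q_k=Q_{k+1}\Lambda_k,\qquad\Lambda_k\text{ upper triangular},\qquad|(\Lambda_k)_{ii}|\le\tfrac12e^{-\gamma T}\ \text{ for all }i.\tag{7}$$
It sends the index of $K_k$ during the preceding block. The rate is $T^{-1}\ln\#\mathcal K$, and the encoder needs the schedule $2T$ time units ahead.

## 3. Stability Analysis

### 3.1 Stability Above the Critical Rate

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma\ge0$, $R>R_\gamma$, and $D>0$. There are $T$ and a list $\mathcal K$ with $T^{-1}\ln\#\mathcal K<R$ for which (7) can always be met. The resulting $h$-held scheme attains a decay strictly greater than $\gamma$.*

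The controller does not measure the mode. The gain indices are all that it learns about $\sigma$. The block length and the overshoot $\rho$ depend on $D$ and $R$, and may be large.

### 3.2 Impossibility Below the Critical Rate

Some nondegeneracy is needed, since identical modes require no preview. Let
$$\hat A_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},$$
and let $N_{ij}(\theta)$ consist of the first $n$ rows of $e^{-\hat A_j\theta}e^{\hat A_i\theta}$. This matrix describes the effect of postponing a switch from mode $i$ to mode $j$ by $\theta$.

**Assumption 2.** For $(i,j)=(1,2)$ and $(2,1)$:

(a) The minors of $N_{ij}(\theta)$ of orders $0,\dots,n$ are linearly independent functions of $\theta$. The minor of order $0$ is $1$.

(b) The matrices $e^{-\hat A_i\theta}(\hat A_i-\hat A_j)e^{\hat A_i\theta}$, $\theta\in\mathbb R$, generate the Lie algebra of all real $(n+1)\times(n+1)$ matrices with zero last row.

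By Lemma 3, this holds for all pairs of modes outside a proper algebraic set.

**Theorem 2.** *Let Assumption 2 hold, and fix $h>0$, $\gamma\ge0$, and $0\le R<R_\gamma$. There is $D_0$ such that, for $D\ge D_0$, no scheme with an $h$-held controller and rate at most $R$ attains decay $\gamma$.*

Thus, under Assumptions 1 and 2, **$R_\gamma$ is the infimum of the rates at which $h$-held control attains decay $\gamma$ for every delay.**

Making the modes close does not make this rate small. If all $A_i$ tend to a matrix whose eigenvalues have real parts $\lambda_1\ge\dots\ge\lambda_n$, then $R_0\to\sum_k(\lambda_1+\dots+\lambda_k)^+$. To see this, bound $\Gamma_q$ above by the expression in (3) at a fixed large $T$. Bound it below using the spectral radii of the exterior powers of the monodromy matrix of one periodic signal. Both bounds are continuous in the modes.

For arbitrary switching, the hold can be removed.

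**Theorem 3.** *In (2)–(4), replace $\mathcal S$ by the class of all piecewise constant signals. Suppose that the convex hull of the pairs $(A_i,B_i)$ has nonempty interior in $\mathbb R^{n\times(n+1)}$. For each $\gamma\ge0$ there is $C$ such that every scheme, held or not, that attains decay $\gamma$ at a delay $D\ge2$ has rate at least*
$$R_\gamma-C\,\frac{\ln D}{D}.$$
*If the modes also lie in a sufficiently small neighborhood of a controllable pair, then every rate above $R_\gamma$ suffices at every delay. The neighborhood does not depend on $D$.*

### 3.3 Proof of Theorem 1

Lemma 1 estimates the probability that a random gain satisfies (7). Lemma 2 turns this estimate into one list that serves all signals. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1** (Volume of contracting matrices). *Let $S\in\mathbb R^{d\times n}$ have rank $d$, and let $e_1,\dots,e_d$ be independent and uniform in the unit ball of $\mathbb R^n$. With probability at least*
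$$c\prod_{k=1}^d\max\{1,\varphi_k(S)\}^{-1},$$
*each $Se_j$ is within distance $1$ of $\operatorname{span}\{Se_1,\dots,Se_{j-1}\}$. The constant depends only on $n$.*

*Proof.* The claim is trivial if $|S|\le1$. Otherwise, let $s_1\ge s_2\ge\cdots$ be the singular values, padded with zeros, and let $r\ge1$ of them exceed $1$. In a basis of right singular vectors, consider the box
$$\tfrac12\le s_1x_1\le\tfrac34,\qquad|x_i|\le\frac1{2\sqrt n\max\{1,s_i\}}\quad(i\ge2).$$
It lies in the unit ball and has probability at least $c/\varphi_r(S)$. For $e_1$ in the box, $\frac12\le|Se_1|\le1$. This proves the case $d=1$.

For $d>1$, fix such an $e_1$. Let $S'$ be $S$ followed by the orthogonal projection onto $(Se_1)^\perp$. Clearly $\varphi_k(S')\le\varphi_k(S)$. For unit vectors $v_i$,
$$|Se_1|\,|S'v_1\wedge\dots\wedge S'v_k|=|Se_1\wedge Sv_1\wedge\dots\wedge Sv_k|\le\varphi_{k+1}(S),$$
so also $\varphi_k(S')\le2\varphi_{k+1}(S)$. Using the first bound for $k<r$ and the second for $k\ge r$ gives
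$$\varphi_r(S)\prod_{k=1}^{d-1}\max\{1,\varphi_k(S')\}\le2^n\prod_{k=1}^d\max\{1,\varphi_k(S)\}.$$
The conditions on $e_2,\dots,e_d$ are those of the lemma for $S'$. Induction completes the proof. ∎

We use the $\varepsilon$-net theorem of Haussler and Welzl [13, Thm. 10.2.4]. Given a probability measure and a family of measurable sets of finite VC dimension, it provides, for $\varepsilon\le\frac12$, at most $C\varepsilon^{-1}\ln\varepsilon^{-1}$ points that meet every set of the family of measure at least $\varepsilon$. The constant depends only on the VC dimension. Subsets of a fixed Euclidean space defined by a bounded number of polynomial inequalities of bounded degree form such a family [13, Sec. 10.3].

**Lemma 2** (A universal list of gains). *For fixed $D$ and $\gamma$, there are lists with $\ln\#\mathcal K\le TR_\gamma+o(T)$ as $T\to\infty$ such that (7) can be met for every $\sigma$, every $k$, and every orthogonal $Q_k$.*

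*Proof.* An interval of length $\nu h\ge2\tau_d$ contains a constant-mode interval of length $\tau_d$. That interval contains $n$ consecutive hold intervals of $U(\cdot-D)$. The corresponding columns of $H_k$ form the controllability matrix of a sampled mode, multiplied by a transition matrix over a time at most $\nu h$. Hence, uniformly in $\sigma$ and $k$,
$$cI\le H_kH_k^\top\le CI.\tag{8}$$

Let $K$ have independent standard Gaussian entries. The columns of $(\Pi_k+H_kK)Q_k$ are independent Gaussian vectors with covariance $H_kH_k^\top$ and means bounded by $|\Pi_k|$. Their densities on the unit ball are bounded below by a constant that depends on $D$ but not on $T$, $\sigma$, $k$, or $Q_k$.

Let $g_j(K)$ be the Gram determinant of the first $j$ columns of $2e^{\gamma T}M_k(K)Q_k$, with $g_0=1$. Condition (7) holds on the set
$$\{K:\ g_n>0,\ \ g_j\le g_{j-1}\text{ for }j=1,\dots,n\}.$$
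Apply Lemma 1 to $2e^{\gamma T}S_k$ and use (4). This set has Gaussian measure at least $e^{-TR_\gamma-o(T)}$, uniformly in $\sigma$, $k$, and $Q_k$. It is defined by $n+1$ inequalities of degree at most $2n$, so the $\varepsilon$-net theorem gives $\mathcal K$. ∎

*Proof of Theorem 1.* Fix $T$ so that the list of Lemma 2 has rate below $R$. The matrices $\Lambda_k$ are uniformly bounded. Let $J=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$. For sufficiently small $\varepsilon$, (7) gives
$$|J^{-1}\Lambda_kJ|\le\tfrac34e^{-\gamma T}$$
for all $k$ and $\sigma$. By (6) and (7),
$$X((k+1)T)=Q_{k+1}\Lambda_k\cdots\Lambda_1X(T).$$
The norm of $X(T)$ is bounded by a multiple of the norm of the initial data. Within block $k\ge1$, the state and the input are bounded by a multiple of $|X(kT)|$. Thus (2) holds with exponent $\gamma+T^{-1}\ln\frac43$. ∎

### 3.4 Proof of Theorem 2

We randomize the switching instants and show that any fixed message record succeeds with exponentially small probability. Lemma 3 first establishes genericity. Lemma 4 is the integral inequality that produces the sum in (4). Lemmas 5 and 6 transfer it to random switching instants, at the price of a loss that the controller can influence. The final argument shows that this loss is negligible at long delays.

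**Lemma 3** (Genericity). *Assumption 2 holds for all $(A_1,B_1,A_2,B_2)$ outside a proper algebraic set.*

*Proof.* Each condition is a full-rank condition on Taylor coefficients at $\theta=0$, or on their iterated commutators. These are polynomial in the data, so each failure set is algebraic. It suffices to give an example satisfying each condition.

For (a), let $A_i=V_i\operatorname{diag}(\alpha)V_i^{-1}$ and $A_j=V_j\operatorname{diag}(\beta)V_j^{-1}$ be invertible. Put $b=A_j^{-1}B_j-A_i^{-1}B_i$ and $\alpha_{n+1}=0$. Then
$$N_{ij}(\theta)=e^{-A_j\theta}\,[\,e^{A_i\theta},\ b\,]\begin{bmatrix}I&A_i^{-1}B_i\\0&1\end{bmatrix}-[\,0,\ A_j^{-1}B_j\,].$$
The span of all minors is unchanged by adding a constant matrix or multiplying by constant invertible matrices. It is therefore spanned by the minors of $V_j^{-1}[V_i,b]$, each multiplied by
$$\exp\Big(\theta\sum_{l\in\text{columns}}\alpha_l-\theta\sum_{k\in\text{rows}}\beta_k\Big).$$
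So (a) holds if these constant minors are nonzero and the exponents are distinct. The latter is true when $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ are rationally independent.

For (b), take $\hat A_i$ diagonal, with the differences $\alpha_l-\alpha_k$ ($k\le n$, $l\ne k$) distinct and nonzero. The span of the matrices in (b) then contains the diagonal part of $\hat A_i-\hat A_j$ and each of its off-diagonal entries separately. These generate the required algebra if the trace, the last column, and all off-diagonal entries of the upper $n\times n$ block are nonzero. ∎

Let $\Delta_k$ denote the leading principal minor of order $k$. For square matrices $S$ and $P$, their singular value decompositions give orthogonal $O,O'$ such that, for all $Y$ and $k$,
$$\varphi_k(SYP)\ge\varphi_k(S)\,\varphi_k(P)\,|\Delta_k(OYO')|.\tag{9}$$

The use of negative moments of exterior powers is in the spirit of [14]. The next proof relies on the disjointness of the antidiagonals of the leading minors, which is exploited algebraically in [15].

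**Lemma 4** (Translation-uniform negative moments). *For $0<a<1$, $\varrho\ge1$, $q\le n$, invertible $S,P\in\mathbb R^{n\times n}$, and any $W\in\mathbb R^{n\times n}$,*
$$\int_{|Y|\le\varrho}F_q(SYP+W)^{-a}\,dY\le\frac{C\varrho^{n^2}}{(1-a)^{\kappa_q}}\big(F_q(S)F_q(P)\big)^{-a},$$
*where $C$ depends only on $n$.*

*Proof.* Absorb $W$ into a translation of $Y$ and apply (9). The transformed domain is covered by $C\varrho^{n^2}$ unit cubes. It suffices to bound the integral of $\prod_{k\le q}|\Delta_k(Y)|^{-a}$ over any unit cube by $(2/(1-a))^{\kappa_q}$.

Over any unit interval,
$$\int|\alpha y+\beta|^{-a}\,dy\le\frac{2}{1-a}|\alpha|^{-a}.$$
Let $Y'$ be $Y$ without its first row and last column. Integrate over $y_{1q},y_{1,q-1},\dots,y_{11}$, in that order. When its turn comes, $y_{1k}$ occurs only in $\Delta_k(Y)$, with coefficient $\pm\Delta_{k-1}(Y')$. The result is at most
$$\Big(\frac2{1-a}\Big)^q\prod_{k\le q-1}|\Delta_k(Y')|^{-a}.$$
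Induction on $q$ finishes the proof. ∎

We need three standard facts. In the first two, $\mathcal V$ is a finite-dimensional normed space of real-analytic functions on $\mathbb R^L$, and $\Omega$ is a compact cube.

- **(F1)** There are $c,C>0$ with $\int_\Omega|f|^{-c}\le C$ for all unit vectors $f\in\mathcal V$. Indeed, near each pair $(f,\theta)$, some directional derivative of finite order is bounded away from zero. The one-dimensional sublevel estimate [17] and compactness then give $\operatorname{vol}\{\theta\in\Omega:|f|\le\varepsilon\}\le C\varepsilon^{2c}$.
- **(F2)** The number of isolated solutions in $\Omega$ of $f_1=\dots=f_L=0$ is bounded uniformly over $f_i\in\mathcal V$. This is uniform finiteness for subanalytic families [18].
- **(F3)** A polynomial that is positive on a closed semialgebraic set is bounded below there by $c(1+|x|)^{-C}$. This follows by applying [19, Prop. 2.6.2] to its reciprocal.

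Dividing $h$ by an integer enlarges the class of held controllers. We may therefore assume that some $\tau\in h\mathbb N$ satisfies
$$\tau_d\le\tau-h,\qquad\tau+2h\le\bar\tau_d.\tag{10}$$

**Lemma 5** (One random switch). *Let $N$ be $N_{12}$ or $N_{21}$, let $G$ be its left $n\times n$ block, and let $\theta$ be uniform on $[0,h]$. Then*
$$\mathbb E\,\big|(N(\theta)Q+W)^{-1}\big|^{c}\le C,\tag{11}$$
$$\mathbb E\ln F_q(SG(\theta)P)\ge\ln F_q(S)+\ln F_q(P)-C.\tag{12}$$
*The constants are uniform over all $Q\in\mathbb R^{(n+1)\times n}$ with orthonormal columns, all $W$, and all invertible $S,P$.*

*Proof.* By Assumption 2(a), we can declare the minors of $N$ an orthonormal basis of their span $\mathcal V$. By the Cauchy–Binet formula, the minors of $ONQ$ are also orthonormal, for every orthogonal $O$.

Let $\mu\ge1$ be the Euclidean norm of the vector of all minors of $W$, including the one of order zero. Expanding $\det(NQ+W)$ in products of complementary minors shows that its norm in $\mathcal V$ equals $\mu$. The same expansion bounds every cofactor of $NQ+W$ by $C\mu$ on $[0,h]$. Cramer's rule gives
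$$|(NQ+W)^{-1}|\le C/|f(\theta)|$$
for a unit vector $f\in\mathcal V$. Now (F1) gives (11).

Each $\Delta_k(OGO')$ is a unit vector of $\mathcal V$. Hence (9), (F1), and Jensen's inequality give (12). ∎

A *window* is a run of $L=n^2$ switches alternating between modes 1 and 2. Its *data* are
$$d=(Z_1,u_2,\dots,u_L,W_1,\dots,W_{L-1}),$$
where $Z_1=\begin{bmatrix}X_1\\u_1\end{bmatrix}\in\mathbb R^{(n+1)\times n}$ has orthonormal columns, the $u_j$ are rows, and the $W_j$ are square. In particular, the Euclidean norm $|d|$ is at least $1$. Define
$$Y_j=N_j(\theta_j)Z_j,\qquad X_{j+1}=E_j(Y_j+W_j),\qquad Z_{j+1}=\begin{bmatrix}X_{j+1}\\u_{j+1}\end{bmatrix}.\tag{13}$$
Here $(N_j,E_j)$ is $(N_{12},e^{A_2\tau})$ for odd $j$ and $(N_{21},e^{A_1\tau})$ for even $j$. Let $\mathcal J_d(\theta)$ be the Jacobian determinant of $\theta\mapsto Y_L\in\mathbb R^{n\times n}$. Define the *loss* of the window by
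$$\psi(d,\theta)=\ln^+\frac{|d|^L}{|\mathcal J_d(\theta)|}.$$

**Lemma 6** (One random window). *Let $\theta$ be uniform on $[0,h]^L$. There is $\chi(d,\theta)\ge0$ such that, uniformly in $d$,*
$$\psi\le\chi+C(1+\ln|d|),\qquad\mathbb Ee^{c\chi}\le C.\tag{14}$$
*For each $a\in(0,1)$ there is $C_a\ge1$ such that, for all $d$, all $W$, and all invertible $S,P$,*
$$\mathbb E\big[e^{-\psi}F_q(SY_LP+W)^{-a}\big]\le C_a\big(F_q(S)F_q(P)\big)^{-a}.\tag{15}$$

*Proof.* We first show that $\mathcal J_d\not\equiv0$ for every $d$, following Krener's dimension argument [16]. By (11) and analyticity, each $Z_j$ has rank $n$ on an open dense set of parameters. We prove inductively that $(\theta_1,\dots,\theta_j)\mapsto Y_j$ has rank $j$ somewhere, and hence on an open dense set, for $j\le L$.

By the inductive hypothesis, there is an open set of $(\theta_1,\dots,\theta_{j-1})$ on which $Z_j$ has rank $n$ and $X_j$ parametrizes a submanifold $\mathcal X$ of dimension $j-1$. For $j=1$, $\mathcal X$ is a point. Differentiation gives $N_j'(\theta)=G_j(\theta)\Xi(\theta)$, where $G_j$ is the invertible left block of $N_j$ and $\Xi(\theta)$ consists of the first $n$ rows of the matrix in Assumption 2(b).

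Suppose that the rank of $Y_j$ is everywhere less than $j$. Then all the vector fields
$$X\mapsto\Xi(\theta)\begin{bmatrix}X\\u_j\end{bmatrix},\qquad\theta\in\mathbb R,$$
are tangent to $\mathcal X$, and so are their Lie brackets. Up to sign, these brackets correspond to commutators of the augmented matrices. By Assumption 2(b), tangency therefore holds with any $n\times(n+1)$ matrix in place of $\Xi(\theta)$. Since $Z_j$ has rank $n$, these fields span $\mathbb R^{n\times n}$. This contradicts $\dim\mathcal X<n^2$.

The function $\mathcal J_d$ is polynomial in $d$ and lies in a fixed finite-dimensional space of analytic functions of $\theta$. Give this space a Euclidean norm. Applying (F3) to $\|\mathcal J_d\|^2$ yields $\|\mathcal J_d\|\ge c|d|^{-C}$. With $\chi=\ln^+(\|\mathcal J_d\|/|\mathcal J_d(\theta)|)$, (14) follows from (F1).

Finally, $Y_L$ is linear in $d$, so $|Y_L|\le C|d|$. By (F2), each value has a uniformly bounded number of regular preimages in the cube. Since $e^{-\psi}\le|d|^{-L}|\mathcal J_d|$, a change of variables gives, for every Borel $f\ge0$,
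$$\mathbb E\big[e^{-\psi}f(Y_L)\big]\le C|d|^{-L}\int_{|Y|\le C|d|}f(Y)\,dY.$$
Lemma 4 now gives (15). ∎

*Proof of Theorem 2.* Choose $q\ge1$ attaining the maximum in (4). Choose $R<R_1<R_2<R_\gamma$ and $a\in(0,1)$ with $aR_2>R_1$. A length $T_0$ and an integer $\ell$ will be fixed in Step 5.

**Step 1: a random signal.** By (3), some admissible segment $\omega$ of duration $T_0$ has a transition matrix with
$$\ln F_q(\Phi_\omega)\ge T_0\Gamma_q-1.$$
Build a *period* as follows.

1. Start in mode 1 and alternate between modes 1 and 2, switching at the times $j\tau+\theta_j$, $j=1,\dots,L$.
2. Keep the last mode until time $(L+1)\tau+h'$, where $0\le h'<h$.
3. Run $\omega$, lengthening its first and last pieces to $\tau_d$ if they are shorter. Where necessary, insert a piece of length $\tau$ before or after it so that adjacent modes differ, including at the junction with the next period.

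Choose $h'$ so that the total length $T_1$ is a multiple of $h$. Then $0\le T_1-T_0\le C$, with $C$ independent of $T_0$.

The signal stays in mode 1 for a time $D\bmod h$ and then repeats this period. All offsets $\theta_1,\theta_2,\dots$, numbered consecutively across periods, are independent and uniform on $[0,h]$. By (10), every realization belongs to $\mathcal S$. The $j$-th random switch occurs at $s_j+\theta_j$, where $[s_j,s_j+h)$ is a deterministic hold interval of $U(\cdot-D)$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\theta_1,\dots,\theta_j$.

**Step 2: freezing the messages.** Let $D\ge\ell T_1$, and suppose that an $h$-held scheme of rate at most $R$ satisfies (2). Take a large integer $r$, put $t_r=(r+1)\ell T_1$, and fix $m\in\mathcal M_{t_r}$. Run the controller with the record $m$, whether or not the encoder would send it.

Use $U_0=0$ and each of the $n$ coordinate vectors as $X_0$. Collect the resulting states $X(s_j)$ in a matrix $X_j$ and the inputs $U(s_j-D)$ in a row $u_j$. No linearity of the controller is assumed. Put
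$$Z_j=\begin{bmatrix}X_j\\u_j\end{bmatrix},\qquad P_j=(Z_j^\top Z_j)^{1/2}.$$
Across a hold interval containing a switch from mode $i$ to mode $i'$, the augmented state is multiplied by $e^{\hat A_{i'}h}e^{-\hat A_{i'}\theta_j}e^{\hat A_i\theta_j}$. Hence (13) holds for all $j$, with the alternation restarted in each window. The term $W_j$ is a deterministic linear function of the input acting on $[s_j,s_{j+1})$. At the last switch of a window, $E_j$ is instead a deterministic matrix $E'\Phi_\omega E''$, where $E'$, $E''$, and their inverses are bounded independently of $T_0$.

The delay enters through one observation:
$$\text{the input acting on }[s_j,s_j+D)\text{ is }\mathcal F_{j-1}\text{-measurable.}\tag{16}$$

Let $\mathcal E_m$ be the event that $|Z_j|\le\rho'e^{-\gamma s_j}$ whenever $s_j\le t_r$, where $\rho'=\sqrt n\,\rho(1+h^{-1/2})$. By (2), every realization lies in $\mathcal E_m$ for the record actually sent. These events therefore cover the sample space.

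**Step 3: the average loss is bounded.** No input acts before time $D$, so $X_1$ is a transition matrix and $P_1$ is invertible. If $P_j$ is invertible, then
$$X_{j+1}=E_j\big(N_j(\theta_j)Z_jP_j^{-1}+W_jP_j^{-1}\big)P_j,$$
and $|P_{j+1}v|\ge|X_{j+1}v|$ for all $v$. Set
$$\eta_j=\ln^+|P_jP_{j+1}^{-1}|,\qquad\zeta_j=\ln^+|P_{j+1}P_j^{-1}|.$$
By (11) and (16), all $P_j$ are almost surely invertible, and
$$\mathbb E[e^{c\eta_j}\mid\mathcal F_{j-1}]\le C.\tag{17}$$
Every singular value of $P_{j+1}P_j^{-1}$ is at least $e^{-\eta_j}$. Consequently,
$$\zeta_j\le n\eta_j+\ln\det P_{j+1}-\ln\det P_j.\tag{18}$$

Let window $w$ begin at index $j$, and write $P_{[w]}=P_j$. Multiplying its variables on the right by $P_{[w]}^{-1}$ gives window data $d_w$. By (16), these data are $\mathcal F_{j-1}$-measurable. Lemma 6 therefore applies conditionally. Denote its variables by $\psi_w$ and $\chi_w$.

For $i$ in the window, $|Z_iP_j^{-1}|=|P_iP_j^{-1}|\le e^{\zeta_j+\dots+\zeta_{i-1}}$. Also $W_i=E_i^{-1}X_{i+1}-N_i(\theta_i)Z_i$. Hence
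$$\ln|d_w|\le C+\sum_{i\text{ in window }w}\zeta_i.$$
Combine this with (14) and sum (18). The determinant terms telescope, so on $\mathcal E_m$,
$$\sum_{w\le r\ell}\psi_w\le\sum_{w\le r\ell}\chi_w+C\sum_{j\le r\ell L}\eta_j+Cr\ell+C\ln^+\rho'.$$
By (14) and (17), the terms of both random sums have uniformly bounded conditional exponential moments. Markov's inequality gives a constant $C_1$ such that, for all large $r$ and all $m$,
$$\mathbb P\Big(\mathcal E_m\cap\Big\{\sum_{w\le r\ell}\psi_w>C_1r\ell\Big\}\Big)\le2e^{-R_1T_1r\ell}.\tag{19}$$
The constant $C_1$ depends on the period and on $R_1$. It does not depend on $\ell$, $D$, or the scheme, because the term containing $\rho'$ is absorbed when $r$ is large.

**Step 4: growth over one delay interval.** Again let window $w$ begin at index $j$. By (13),
$$X_{j+\ell L}=S_{[w]}Y_{[w]}P_{[w]}+W_{[w]},$$
where $Y_{[w]}$ is the output $Y_L$ of the window with data $d_w$, and
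$$S_{[w]}=E_{j+\ell L-1}G_{j+\ell L-1}(\theta_{j+\ell L-1})\cdots E_{j+L}G_{j+L}(\theta_{j+L})\,E_{j+L-1}.$$
Since $\ell T_1\le D$, (16) shows that $S_{[w]}$ and $W_{[w]}$ depend only on $\mathcal F_{j-1}$ and on the offsets in windows $w+1,\dots,w+\ell-1$. They do not depend on the offsets in window $w$.

Condition on those other variables, apply (15), and use $F_q(P_{[w+\ell]})\ge F_q(X_{j+\ell L})$. This gives
$$\mathbb E[V_w\mid\mathcal F_{j-1}]\le C_a,\qquad V_w=e^{-\psi_w}\left(\frac{F_q(S_{[w]})F_q(P_{[w]})}{F_q(P_{[w+\ell]})}\right)^a.$$
The variable $V_w$ is determined by the offsets preceding window $w+\ell$. Hence, for each $w_0\in\{1,\dots,\ell\}$,
$$\mathbb E\prod_{i=0}^{r-1}V_{w_0+i\ell}\le C_a^r.\tag{20}$$

The product $S_{[w]}$ contains $\ell$ copies of $\Phi_\omega$. Repeated use of (12) gives
$$\mathbb E\ln F_q(S_{[w]})\ge\ell(T_0\Gamma_q-C_2),$$
with $C_2$ independent of $T_0$ and $\ell$. For fixed $w_0$, the variables $\ln F_q(S_{[w_0+i\ell]})$ are bounded, independent, and identically distributed. By the law of large numbers, the event
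$$\mathcal T_r=\Big\{\sum_{i<r}\ln F_q(S_{[w_0+i\ell]})\ge r\ell(T_0\Gamma_q-C_2-1)\ \text{ for all }w_0\le\ell\Big\}$$
has probability tending to $1$. It does not depend on $m$.

**Step 5: counting records.** First choose $T_0$, and then $\ell$, so large that
$$T_0\Gamma_q-C_2-1+\kappa_q\gamma T_1\ge R_2T_1,\qquad(aR_2-R_1)\ell T_1\ge C_1+\ln C_a.\tag{21}$$
Set $D_0=\ell T_1$. These choices do not depend on the scheme.

Suppose that $\mathcal E_m\cap\mathcal T_r$ occurs and that $\sum_{w\le r\ell}\psi_w\le C_1r\ell$. Among the $\ell$ residue classes, some $w_0$ satisfies
$$\sum_{i<r}\psi_{w_0+i\ell}\le C_1r.$$
Window $w_0$ begins before any input acts, so $F_q(P_{[w_0]})$ is bounded below independently of $r$ and $m$. On $\mathcal E_m$,
$$F_q(P_{[w_0+r\ell]})\le\big(\rho'e^{-\gamma r\ell T_1}\big)^{\kappa_q}.$$
The product in (20) telescopes. By the first inequality in (21), it is at least
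$$c\exp(aR_2T_1r\ell-C_1r),$$
with $c$ independent of $r$ and $m$.

Apply Markov's inequality to (20), use the second inequality in (21), sum over $w_0$, and add (19). We obtain
$$\mathbb P(\mathcal E_m\cap\mathcal T_r)\le Ce^{-R_1T_1r\ell},$$
with $C$ independent of $r$ and $m$. There are at most $e^{(R+o(1))T_1r\ell}$ records, and the events $\mathcal E_m$ cover the sample space. Hence $\mathbb P(\mathcal T_r)\to0$, a contradiction. ∎

### 3.5 Proof of Theorem 3

We may assume $R_\gamma>0$. Let $q$ attain the maximum in (4), and let $(\bar A,\bar B)$ be an interior point of the convex hull. For $Y$ in a small fixed ball about $0$, put
$$V(s)=I+(1-s)\big((I+Y)^{-1}-I\big),\qquad0\le s\le1.$$
The pair $(\dot VV^{-1}+V\bar AV^{-1},\,V\bar B)$ stays in the hull. Under this time-varying pair, $V^{-1}X$ obeys the dynamics $(\bar A,\bar B)$. For every acting input $u$,
$$X(1)=e^{\bar A}(I+Y)X(0)+\int_0^1e^{\bar A(1-s)}\bar Bu(s)\,ds.$$
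Follow this by a segment $\omega$ of duration $D-1$ with $\ln F_q(\Phi_\omega)\ge(D-1)\Gamma_q-1$. For a fixed input, the resulting map over time $D$ is
$$X\mapsto\Phi_\omega e^{\bar A}(I+Y)X+W,$$
where $W$ does not depend on $Y$.

Fix an integer $r$. For $m\in\mathcal M_{rD}$, let $X^m$ be the matrix solution with frozen record $m$, as in Step 2. Put
$$\Psi_i=\sum_mF_q\big(X^m(iD)\big)^{-a},\qquad a=1-1/D,$$
so that $\Psi_0=\#\mathcal M_{rD}$.

Suppose that $\sigma$ has been chosen on $[0,iD)$ and that all $X^m(iD)$ are invertible. The finitely many inputs acting on $[iD,(i+1)D)$ are then determined. By Lemma 4, the mean of $\Psi_{i+1}$ over $Y$ is at most $CD^{\kappa_q}e^{-aD\Gamma_q}\Psi_i$. Some $Y$ achieves twice this bound and keeps all the matrices invertible.

Time-varying convex combinations of modes are weak-* limits of piecewise constant switching signals, and the solutions converge for each fixed input. A true switching signal therefore achieves three times the bound and preserves invertibility. After $r$ steps,
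$$\Psi_r\le\#\mathcal M_{rD}\,\big(3CD^{\kappa_q}e^{-aD\Gamma_q}\big)^r.$$
Extend the signal by a constant. Estimate (2), applied to the record actually sent, gives
$$\Psi_r\ge\big(\sqrt n\,\rho e^{-\gamma rD}\big)^{-a\kappa_q}.$$
Letting $r\to\infty$ shows that the rate is at least $aR_\gamma-D^{-1}\ln(3CD^{\kappa_q})$. This is the claimed lower bound.

The proof of Theorem 1 uses the dwell time only to obtain (8). For a controllable pair, (8) holds with $\nu=n$ and small $h$. By Gronwall's inequality, it persists under arbitrary switching in a neighborhood of that pair, and this neighborhood does not involve $D$. The last assertion follows. ∎

## 4. Numerical Example

We evaluate the bounds for the system simulated in [1]:
$$A_1=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad A_2=\begin{bmatrix}0.97&1.15\\1.06&2.09\end{bmatrix},\quad A_3=\begin{bmatrix}1.08&1.2\\1.14&2.13\end{bmatrix},$$
with $B_1=(0,1)^\top$, $B_2=(0,1.05)^\top$, and $B_3=(0,1.1)^\top$. The modes are controllable with real eigenvalues, so Assumption 1 holds for $h\le\tau_d/3$.

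For Assumption 2 we use the criteria in the proof of Lemma 3. The data, rounded to three decimals, are as follows.

| | Eigenvalues | Eigenvector slopes | Trace |
|---|---|---|---|
| $A_1$ | $2.618,\ 0.382$ | $1.618,\ -0.618$ | $3$ |
| $A_2$ | $2.768,\ 0.292$ | $1.563,\ -0.590$ | $3.06$ |

The vector $b$ has slope $-0.527$. The five directions are distinct, so all minors of $V_j^{-1}[V_i,b]$ are nonzero. The ten exponents are distinct for either order of the modes, which gives (a). For (b), diagonalize $\hat A_i$ by an affine change of coordinates. The criterion holds because the modes share no eigenvector, $b\ne0$, and the traces differ.

Entrywise, every mode lies between $\begin{bmatrix}0.97&1\\1&2\end{bmatrix}$ and $A_3$. These matrices have Perron roots $2.6098$ and $2.8870$, and the traces of the modes lie in $[3,3.21]$. Comparison of positive systems and Liouville's formula give, for all dwell-time bounds,
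$$5.609\le R_0=\Gamma_2\le6.098.$$
This is between $8.09$ and $8.80$ bits per unit time. Hence **nine bits of preview per unit time stabilize this system at every delay, while for any fixed hold period eight bits fail at all sufficiently long delays.** By comparison, the classical expression $\max_k(\lambda_1+\dots+\lambda_k)^+$ is at most $4.64$ bits per unit time.

## 5. Conclusions and Future Work

For controllable modes with a positive dwell time, a finite, delay-independent rate of switching preview removes all restrictions on the mode differences. For generic single-input modes, variable dwell times, and held inputs, the least such rate is given by (4).

Several questions remain open. We have not proved the converse for unsampled inputs under a positive dwell time, or for several inputs. We have not found the least rate at a fixed delay, and Theorem 2 gives no explicit $D_0$. The list of gains comes from a probabilistic argument, and the transient of (5) can be large. It would be useful to know how much extra rate is needed for a shorter look-ahead or a smaller overshoot.
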